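# Exact Learning Rates of Nyström Regression with Epanechnikov-Type Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Nyström kernel regression (GNKR) combines kernel functions centred at data points and does not require a positive definite kernel. Its known polynomial rates assume an approximation condition that is expressed through the kernel itself. We determine what the method achieves on Sobolev classes of smoothness $s$ in dimension $d\ge2$, for the indefinite Epanechnikov kernel and its powers. At any fixed bandwidth, every estimator centred at $n$ data points has worst-case squared error at least of order $(\log n)^{-2s}$, and some $C^\infty$ targets admit no polynomial rate. Tuning does not close the gap. On the cube, up to logarithms, the best squared error with $m$ uniformly subsampled landmarks is $m^{-2sa/(d(s+a))}$, and the best risk of GNKR is $n^{-2s/(2s+d+sd/(2a))}$, where $a=(d+3)/2$ for the Epanechnikov kernel. Both are polynomially suboptimal for every $s>0$. The cause is the location of the landmarks: displacing them at random restores the minimax rate, up to logarithms, for $s\le a$ and every bandwidth. This remedy applies to a class of kernels that need be neither definite nor symmetric.

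## 1 Introduction

The Nyström method reduces the cost of kernel regression by keeping only a few data points, called landmarks, as centres of the predictor. For a Mercer kernel, the representer theorem explains why the centres should be data points, and a small subsample preserves optimal rates [18]. Chen, Xia, Cai and Huang [3] introduced GNKR, which keeps this construction for any continuous bounded kernel and penalizes the coefficients. They proved rates approaching $O(m^{-1})$ for $m$ landmarks. They also reported that the indefinite Epanechnikov kernel beats the Gaussian kernel on irregular targets.

Two basic questions remain.

- *Which targets can be learned?* The rates in [3] assume polynomial decay of an approximation error $D(\lambda)$. It is unclear whether ordinary smoothness implies this for an indefinite kernel, even when the inputs are uniform.
- *Can the method be optimal?* Extending the optimal bounds of [18] to general kernels is left open in [3]. Without a representer theorem, it is not even clear that the landmarks should be data points.

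We answer both questions for the indefinite kernel used in [3] and for its powers. Our contributions are as follows.

- *An exponential lower bound.* At fixed bandwidth, no data-centred method learns a Sobolev class faster than logarithmically. This holds for every regularizer, loss and subsampling rule.
- *Exact rates after tuning.* We prove matching upper and lower exponents in the number of landmarks and in the sample size. Neither exponent is optimal for any smoothness.
- *An optimal sampling strategy.* Adding independent noise to the landmarks gives the minimax rate with the optimal number of landmarks, up to logarithms.

## 2 Related Works

Coefficient regularization with general kernels is analysed in [20, 22]. Sharper rates are proved in [7], and Nyström subsampling is studied in [3, 13, 16]. The learning rates in this literature measure the regularity of the target through operators built from the kernel. To our knowledge, exact rates on kernel-independent smoothness classes were not known for the kernels considered here. The papers [4, 15] repair an instability of indefinite Nyström *matrix* approximation by changing the core matrix. Our obstruction concerns the span of the kernel functions, so no choice of core matrix removes it.

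Several of our ideas come from other fields. The mechanism behind Theorem 1 is that of invisible singularities in limited-data tomography [17, 24], where Gaussian wave packets are a known source of exponential instability [10]. For surface splines, interior centres cause a polynomial boundary loss [9], and placing centres outside the domain is an established numerical device [6]. Our proof of saturation uses a Fourier method related to discrepancy bounds for balls [2], with a random restriction estimate [23] replacing the average over radii. Saturation is also known for kernel ridge regression [12] and for ReLU$^k$ features with quasi-uniform centres [14]. Finally, displaced landmarks form a random feature model in the sense of [19].

## 3 Generalized Nyström Kernel Regression

Let $d\ge2$, and let $\mathcal X\subset\mathbb R^d$ be nonempty, compact and equal to the closure of its interior. The samples $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ are independent with law $\rho$ and regression function $f_\rho$. The marginal $\rho_{\mathcal X}$ has a density bounded above and below by positive constants on $\mathcal X$.

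Write $\mathcal E$ and $\mathcal E_{\mathbf z}$ for the expected and empirical squared loss. The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to $L^2(\mathcal X)$ with Lebesgue measure. Thus $\mathcal E(f)-\mathcal E(f_\rho)$ is comparable to $\|f-f_\rho\|^2$.

Given landmarks $t_1,\dots,t_m$, let $\mathcal H_m$ be the space of functions $f_\alpha=\sum_j\alpha_jK(t_j,\cdot)$. For $\lambda>0$, GNKR returns $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$, where
$$\alpha_{\mathbf z}=\arg\min_{\alpha\in\mathbb R^m}\big\{\mathcal E_{\mathbf z}(f_\alpha)+\lambda m|\alpha|^2\big\}.\tag1$$
Let $\pi$ denote clipping to $[-1,1]$. The approximation error of a target $f$ is
$$D_f(\lambda)=\inf_g\big\{\|L_Kg-f\|^2_{L^2_{\rho_{\mathcal X}}}+\lambda\|g\|^2_{L^2_{\rho_{\mathcal X}}}\big\},\qquad L_Kg=\int K(t,\cdot)g(t)\,d\rho_{\mathcal X}(t).$$

Unless stated otherwise, the kernel is
$$K(t,x)=\varphi_h(x-t),\qquad \varphi_h(x)=\big(1-|x|^2/h^2\big)_+^p,\qquad a:=p+\frac{d+1}2,\tag2$$
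with bandwidth $h>0$ and an integer $p\ge1$. The cases $p=1,2,3$ are the Epanechnikov, biweight and triweight kernels. All are indefinite.

We compare two ways of choosing landmarks.

- *Data-centred subsampling.* The landmarks are input points, so $\mathcal H_m\subset\mathcal H_n:=\operatorname{span}\{K(x_i,\cdot)\}_{i=1}^n$. This includes uniform subsampling, which we take without replacement, and the column-norm subsampling of [3].
- *Displaced subsampling.* For $j\le m\le n/2$, the landmark $t_j$ is drawn uniformly from the ball $B(x_j,2h)$. Problem (1) is solved on the other $n-m$ samples.

## 4 Learning Theory Analysis

This section states the results. Complete proofs are in the Appendix. Positive constants $c,C$ do not depend on $m$ or $n$, and both sizes are assumed sufficiently large.

**Definition 1** *For $s>0$, let $\mathcal F^s$ be the set of $f\in H^s(\mathbb R^d)$ that are supported in $\mathcal X$ and satisfy $\|f\|_{H^s}\le1$.*

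These targets vanish outside $\mathcal X$, so our lower bounds do not come from mismatched boundary values.

**Theorem 1** *Fix $\mathcal X,\rho_{\mathcal X},p,h$ and $s>0$. There are deterministic functions $f_n\in\mathcal F^s$ and a single $f_\infty\in C^\infty$ supported in $\mathcal X$, all bounded by $1$, such that with probability at least $1-Cn^{-2}$,*
$$\operatorname{dist}(f_n,\mathcal H_n)^2\ge c(\log n)^{-2s},\qquad \operatorname{dist}(f_\infty,\mathcal H_n)^2\ge\exp\big(-C\sqrt{\log n}\big).$$

Theorem 1 applies to every estimator with values in $\mathcal H_n$, even one that knows the target. Worst-case error $\varepsilon$ in norm requires $\exp(c\varepsilon^{-1/s})$ samples. The remark in Appendix B extends the first bound to the clipped estimator with the parameter choice of [3].

The reason is geometric. The function $K(t,\cdot)$ is singular only on a sphere, so it can produce rapid oscillation at $x$ in direction $\omega$ only if $t$ is near $x\pm h\omega$. Near a suitable boundary point, with $\omega$ tangent, both locations lie outside $\mathcal X$. Large coefficients cannot compensate, because kinks on different spheres do not cancel.

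The first half of this argument applies to every radial kernel.

**Proposition 1** *Let $K(t,x)=\psi(|x-t|)$ be bounded and continuous. Suppose that $\psi(|x|)$ agrees near $0$ with some $k_0\in L^1$ satisfying $|\widehat k_0(\xi)|\le C(1+|\xi|)^{-b}$, where $b>0$. Then $\sup_{f\in\mathcal F^s}D_f(\lambda)\ge c\lambda^{s/b}$ for small $\lambda$.*

If $K$ is smooth near the diagonal, then $b$ is arbitrary. The condition $D_f(\lambda)\le C\lambda^\beta$ of [3] then fails on $\mathcal F^s$ for all $s,\beta>0$, however rough the kernel is elsewhere.

In practice the bandwidth is tuned. The next theorem gives the best possible dependence on $m$.

**Theorem 2** *Let $\rho_{\mathcal X}$ be uniform on $[0,1]^d$, use uniform subsampling, and put $r=\frac{2sa}{d(s+a)}$. There are a bandwidth $h(m)$ and a deterministic $f_m\in\mathcal F^s$ such that, with probability tending to one as $m\to\infty$,*
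$$\sup_{f\in\mathcal F^s}\operatorname{dist}(f,\mathcal H_m)^2\le C\Big(\frac{\log m}m\Big)^r\quad\text{at }h=h(m),$$
$$\inf_{h>0}\operatorname{dist}(f_m,\mathcal H_m)^2\ge m^{-r}(\log m)^{-C}.$$

The lower bound allows the bandwidth and coefficients to be chosen after seeing both the target and the landmarks. The exponent balances the boundary error $h^{2s}$ against a saturation error $(mh^d)^{-2a/d}$. For the Epanechnikov kernel, the rate $O(m^{-1})$ is therefore impossible on $\mathcal F^s$ whenever $s<d(d+3)/6$.

We next tune all three parameters of GNKR.

**Theorem 3** *Let $\rho_{\mathcal X}$ be uniform on $[0,1]^d$ and use uniform subsampling. Suppose that $y-f_\rho(x)$ is independent of $x$, with mean zero and variance one. Put*
$$\gamma=\frac{2s}{2s+d+\frac{sd}{2a}}.$$
*Then, with the infimum over deterministic $h>0$, $\lambda>0$ and $m\le n$,*
$$n^{-\gamma}(\log n)^{-C}\le\inf_{h,\lambda,m}\ \sup_{f_\rho\in\mathcal F^s}\mathbb E\|f_{\mathbf z}-f_\rho\|^2\le Cn^{-\gamma}.$$

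The minimax exponent is $2s/(2s+d)$ [21]. Hence GNKR loses a power of $n$ for every $s>0$. The choice $m=n$ is allowed, so the same is true of full coefficient regularization [20, 22]. By contrast, Gaussian kernel ridge regression with a tuned bandwidth is essentially optimal [5].

Displacing the landmarks removes these losses.

**Definition 2** *A measurable set $E\subset\mathbb R^d$ is thick if it meets every cube of some fixed side length in measure at least $c>0$. A continuous real function $k$ supported in the closed ball of radius $h$ about $0$ has order $a>d/2$ if $|\widehat k(\xi)|\le C(1+|\xi|)^{-a}$ everywhere and $|\widehat k(\xi)|\ge c(1+|\xi|)^{-a}$ on a thick set.*

The function $k$ need not be even, and $\widehat k$ may have infinitely many zeros. The function $\varphi_h$ has the order $a$ given in (2).

**Theorem 4** *Let $K(t,x)=k(x-t)$, where $k$ has order $a$, and let $0<s\le a$. With displaced subsampling, with probability tending to one,*
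$$\sup_{\|f\|_{H^s(\mathbb R^d)}\le1}\operatorname{dist}(f,\mathcal H_m)^2\le C\Big(\frac{\log m}m\Big)^{2s/d}.$$
*If $|y|\le1$, $f_\rho$ is the restriction of such an $f$, and $0<\lambda\le m^{-2a/d}$, then*
$$\mathbb E\,\mathcal E(\pi f_{\mathbf z})-\mathcal E(f_\rho)\le C\Big\{\Big(\frac{\log m}m\Big)^{2s/d}+\frac{m\log n}n\Big\}.$$

Taking $m=\lceil n^{d/(2s+d)}\rceil$ gives the minimax rate up to logarithms. The dependence on $m$ is also optimal, since the Kolmogorov $m$-width of the Sobolev ball has order $m^{-s/d}$.

## 5 Examples

We report no experiments. This section makes the theorems concrete and relates them to the test problems of [3].

Table 1: Worst-case squared errors, up to logarithms, for the Epanechnikov kernel on the unit square with $s=2$.

| Landmarks | Bandwidth | Approximation error | Risk of GNKR |
|---|---|---|---|
| Uniform subsample | fixed | no polynomial rate | no polynomial rate |
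| Uniform subsample | tuned | $m^{-10/9}$ | $n^{-10/17}$ |
| Displaced | any fixed value | $m^{-2}$ | $n^{-2/3}$ (clipped) |

The sign function is one of the targets on which the Epanechnikov kernel did well in [3]. Its multivariate version is already hard.

**Proposition 2** *In the setting of Theorem 1, let $\mathcal X$ be the unit ball and let $f$ be the sign of the first coordinate. Then $\operatorname{dist}(f,\mathcal H_n)^2\ge c(\log n)^{-2}$ with probability at least $1-Cn^{-2}$.*

With displaced landmarks, Theorem 4 learns the same target at rate $n^{-1/(d+1)+o(1)}$.

The synthetic data in [3] lie on intervals. There the obstruction is exact.

**Proposition 3** *Let $d=p=1$ and $\mathcal X=[0,L]$. If $L/h$ is not an even integer, then $x^3$ has positive distance from $\operatorname{span}\{K(t,\cdot):t\in\mathcal X\}$.*

These are asymptotic statements and do not contradict the finite-sample comparisons in [3]. They also do not cover inputs normalized to a sphere, as in the real-data experiments there.

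## 6 Conclusion

For Epanechnikov-type kernels, the rule that landmarks must be data points costs exponentially many samples at fixed bandwidth. After tuning, it still costs a power of $m$ and of $n$, which we have determined on the cube. Randomly displaced landmarks restore optimal rates up to logarithms for $s\le a$. The exact tuned exponents on domains with smooth boundary remain open.

## Appendix

### A Preliminaries

Write $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^d)$, and put $k_h=\varphi_h/\int\varphi_h$. Then $\widehat k_h(\xi)=\widehat k_1(h\xi)$ and $\widehat k_1(\xi)=c|\xi|^{-\nu}J_\nu(|\xi|)$ with $\nu=a-\frac12$. Let $G(\varrho)=\pi\varrho J_\nu(\varrho)^2-1$. By the standard Bessel asymptotics, $G$ is bounded and Lipschitz, and
$$\begin{gathered}|\widehat k_1(\xi)|+|\nabla\widehat k_1(\xi)|\le C(1+|\xi|)^{-a},\qquad 1+G(|\xi|)=c|\xi|^{2a}\widehat k_1(\xi)^2,\\ G(\varrho)=\cos(2\varrho-\pi a)+O\big((1+\varrho)^{-1}\big).\end{gathered}\tag3$$
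In particular, outside a fixed ball, $|\widehat k_1(\xi)|\ge c|\xi|^{-a}$ on a periodic family of shells of fixed thickness. So $\varphi_h$ has order $a$.

We use four published results.

**Sampling inequality** [1]. Let $Q$ be a cube and $a>d/2$. If every point of $Q$ is within a sufficiently small distance $\delta$ of some $t_j\in Q$, then
$$\|F\|^2_{L^2(Q)}\le C\delta^{2a}\big\||\xi|^a\widehat F\big\|_2^2+C\delta^d\sum_jF(t_j)^2,\qquad F\in H^a(\mathbb R^d).\tag4$$
For $m$ independent points with density bounded below on $Q$, a union bound over subcubes shows that $\delta=C_A(\log m/m)^{1/d}$ works with probability $1-m^{-A}$, for any fixed $A$. From now on $\delta$ denotes this value.

**Random restriction** [23, Theorem 1.1]. Let $A$ be an $N\times N$ matrix, $N\ge3$. Let $Z$ be diagonal with independent Bernoulli$(\theta)$ entries, and put $q=2\log N$. Then
$$(\mathbb E\|ZAZ\|^q)^{1/q}\le C\big(q\max_{i,j}|A_{ij}|+\sqrt{\theta q}\,\|A\|\big).\tag5$$
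The cited theorem treats Hermitian matrices. The general case follows by splitting $A$ into Hermitian and skew-Hermitian parts.

**Logvinenko–Sereda theorem** [11]. If $E$ is thick, then $\int|\widehat v|^2\le C\int_E|\widehat v|^2$ for all $v\in L^2$ supported in a fixed ball.

**Uniform deviation bound** [8, Theorems 9.4, 9.5, 11.4 and the proof of Theorem 11.5]. If $|y|\le1$ and $V$ is a fixed function space of dimension at most $m$, then
$$\mathbb E\sup_{f\in V}\Big\{\mathcal E(\pi f)-\mathcal E(f_\rho)-2\big(\mathcal E_{\mathbf z}(\pi f)-\mathcal E_{\mathbf z}(f_\rho)\big)\Big\}\le\frac{Cm\log n}n.\tag6$$

Finally, the $n$ inputs are pairwise at least $n^{-2}$ apart, except with probability at most $Cn^{2-2d}\le Cn^{-2}$.

### B Lower bounds at fixed bandwidth

Fix a ball $B=B(y_0,r_0)$ with $r_0\le1/8$, a unit vector $\omega$, and $c_0>0$. Write $jB=B(y_0,jr_0)$, and let $w_\perp$ be the component of $w$ orthogonal to $\omega$. Call a point $t$ *oblique* if
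$$|(y-t)_\perp|^2\ge c_0(1+|y-t|^2)\quad\text{for all }y\in B.$$

**Lemma 1** *For all large $R$ there is a real $u_R\in C_c^\infty(3B)$ with $|u_R|\le1$, $\|u_R\|_2\ge c$, and $\|u_R\|_{H^b}\le C_bR^b$ for every real $b$, such that*
$$\Big|\int u_RP\Big|\le Ce^{-cR}\|P\|_{L^2(B)},\qquad\Big|\int u_R(x)\psi(|x-t|)\,dx\Big|\le C(1+|t-y_0|)^de^{-cR}\|\psi\|_\infty$$
*for every polynomial $P$ of degree at most $2p$, every oblique $t$, and every bounded measurable $\psi$.*

*Proof.* Let $g_y(x)=(R/2\pi)^{d/2}\exp(-R|x-y|^2/2+iR\,\omega\cdot x)$. Then $\int_Bg_y(x)\,dy=A(x)e^{iR\omega\cdot x}$, where $A$ is a Gaussian mollification of $1_B$. Take $\chi\in C_c^\infty(3B)$ with $0\le\chi\le1$ and $\chi=1$ on $2B$, and set
$$u_R(x)=\chi(x)A(x)\sin(R\,\omega\cdot x).$$
We have $0\le A\le1$, and $A\ge\frac12$ on $\frac12B$. Derivatives of $\chi A$ of order $j$ are $O(R^{j/2})$. Hence $\widehat u_R$ is concentrated within $R/2$ of $\pm R\omega$, up to errors smaller than any power of $R$. This gives the norm bounds.

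Since $\int_{\mathbb R^d\setminus2B}A(x)(1+|x|)^{2p}dx\le Ce^{-cR}$, it suffices to prove the two integral bounds for $g_y$, uniformly in $y\in B$. The first follows from the Gaussian moment formula, which contains the factor $e^{-R/2}$.

For the second, put $w=y-t$ and $z=w+i\omega$. Write the bilinear square as $z\cdot z=(\sigma+i\tau)^2$ with $\sigma\ge0$. For a unit vector $\theta$, up to a unimodular factor independent of $\theta$,
$$g_y(t+\varrho\theta)=(R/2\pi)^{d/2}\exp\big(-\tfrac R2(1+\varrho^2+z\cdot z)+R\varrho\,\theta\cdot z\big).$$
The spherical mean of $e^{R\varrho\theta\cdot z}$ equals that of $e^{R\varrho(\sigma+i\tau)\theta_1}$. Indeed, both are entire in $z$, and they agree for real $z$. So the spherical mean of $g_y$ has modulus at most
$$(R/2\pi)^{d/2}\exp\big(-\tfrac R2(\varrho-\sigma)^2-\tfrac R2(1-\tau^2)\big).$$
From $\sigma^2-\tau^2=|w|^2-1$ and $\sigma\tau=w\cdot\omega$ we obtain
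$$(1-\tau^2)(1+\sigma^2)=|w_\perp|^2.$$
Thus $\tau^2\le1$, $\sigma\le|w|$, and $1-\tau^2\ge c_0$. Integrating against $\varrho^{d-1}d\varrho$ finishes the proof. ∎

**Lemma 2** *Let $N\ge2$ and $f=\sum_j\alpha_j\varphi_h(\cdot-t_j)$, with at most $N$ centres that are pairwise at least $1/N$ apart. Let $1/N\le r'\le h\le N$ and $|z_0-t_i|=h$. Then $|\alpha_i|\le N^C\|f\|_{L^2(B(z_0,r'))}$, where $C$ depends only on $d$ and $p$.*

*Proof.* Let $S_j=\partial B(t_j,h)$. The cap $S_i\cap B(z_0,r'/2)$ has normalized surface measure at least $c(r'/h)^{d-1}$.

If $z\in S_i$ is within $\epsilon\le h$ of another sphere $S_j$, then $\big||z-t_j|^2-|z-t_i|^2\big|\le3h\epsilon$. This confines $z$ to a slab of width at most $3h\epsilon N$, whose normalized measure on $S_i$ is at most $C\sqrt{\epsilon N}$. So for $\epsilon=N^{-C_1}$ with $C_1$ large, some $z$ in the cap has $B(z,\epsilon)\subset B(z_0,r')$ disjoint from all other spheres.

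On this ball, $f-\alpha_i\varphi_h(\cdot-t_i)$ is a polynomial of degree at most $2p$. With the unit vector $e=(t_i-z)/h$,
$$\varphi_h(z+\epsilon v-t_i)=(2\epsilon/h)^p\big(e\cdot v-\epsilon|v|^2/(2h)\big)_+^p.$$
As $\epsilon/h\to0$, the last factor tends uniformly on $|v|\le1$ to $(e\cdot v)_+^p$. This limit has positive $L^2$ distance from the polynomials of degree at most $2p$. Therefore $\|f\|_{L^2(B(z,\epsilon))}\ge c|\alpha_i|(\epsilon/h)^p\epsilon^{d/2}$. ∎

We now choose $B,\omega,c_0$ so that
$$4B\subset\mathcal X,\ \text{ and every }t\in\mathcal X\text{ with }|t-y_0|\ge\tfrac12\text{ is oblique.}\tag7$$

For a general $\mathcal X$, let $x_0$ maximize $|x|$ on $\mathcal X$ and take $\omega\perp x_0$. The line $x_0+\mathbb R\omega$ meets $\mathcal X$ only at $x_0$. By compactness, it has positive distance from $\{t\in\mathcal X:|t-x_0|\ge\frac14\}$. So any sufficiently small ball near $x_0$ with $4B\subset\mathcal X$ satisfies (7).

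For the cubes $[0,L]^d$ with $L\ge1$, a single choice works for all $L$. Take $\omega=(e_1-e_2)/\sqrt2$, and place $4B$ in the positive orthant within distance $1/10$ of $0$. Every $t$ in the orthant satisfies $|t_\perp|\ge|t|/\sqrt2$, which gives (7).

**Lemma 3** *Let $\mathcal H$ be spanned by the functions $\varphi_h(\cdot-t_j)$ for $n$ centres in $\mathcal X$ that are pairwise at least $n^{-2}$ apart. Assume either that $\mathcal X,h$ are fixed and $\ell=h$, or that $\mathcal X=[0,1]^d$ and $1/n\le\ell\le\min(h,1)$. Arrange (7) for $\mathcal X/\ell$ and put $u=u_R(\cdot/\ell)$. Then $|\langle g,u\rangle|\le n^Ce^{-cR}\|g\|\|u\|$ for all $g\in\mathcal H$. Consequently,*
$$\operatorname{dist}(f,\mathcal H)\ge\frac{|\langle f,u\rangle|}{\|u\|}-n^Ce^{-cR}\|f\|,\qquad f\in L^2(\mathcal X).\tag8$$
*For the cube, the constants do not depend on $h$ or $\ell$.*

*Proof.* Rescale so that $\ell=1$. The bandwidth is now at least $1$.

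Consider the terms of $g$ whose spheres meet $3B$. Their centres are oblique by (7). If such a term exists, the bandwidth is at most the diameter of the rescaled domain, which is $O(n)$. Lemma 2, applied inside $4B$, then bounds these coefficients by $n^C\|g\|$.

On $3B$, the remaining terms add up to a single polynomial $P$ of degree at most $2p$. By subtraction, $\|P\|_{L^2(B)}\le n^C\|g\|$. Lemma 1 applies to both parts and proves the first claim. Applying it to the orthogonal projection of $f$ onto $\mathcal H$ gives (8). ∎

**Proof of Theorem 1.** Rescale so that $h=1$. Choose $C_1$ so that $n^Ce^{-cR}\le1/n$ for $R\ge C_1\log n$. With $R=C_1\log n$ and $f_n=cR^{-s}u_R$, inequality (8) gives the first bound.

For the second, let $R_j=2^j$ and $b_j=e^{-\sqrt{R_j}}$, and set $f_\infty=\sum_{j\ge j_0}\pm b_ju_{R_j}$ with $j_0$ large. The series converges in every Sobolev norm. Choose the signs successively so that the partial sum up to $j$ has inner product with $u_{R_j}$ of modulus at least $b_j\|u_{R_j}\|^2$. Since $\sum_{i>j}b_i=o(b_j)$, we get $|\langle f_\infty,u_{R_j}\rangle|\ge cb_j$. Now apply (8) with $C_1\log n\le R_j<2C_1\log n$. ∎

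**Remark (clipping).** Take noiseless labels with $f_\rho=f_n$, and suppose $\lambda\ge\sqrt{\log n/n}$. This includes the choice $\lambda=1/m$ with $m\le n^{1/2-c}$ in [3]. Comparison with $\alpha=0$ in (1) gives $\|\alpha_{\mathbf z}\|_1^2\le CR^{-2s}/\lambda$, and bounds the empirical norm of $f_{\mathbf z}$ by $CR^{-s}$.

By Hoeffding's inequality, conditionally on $x_i,x_j$, all the products $K(x_i,\cdot)K(x_j,\cdot)$ have empirical means within $C\sqrt{\log n/n}$ of their expectations, with high probability. Hence $\|f_{\mathbf z}\|^2\le CR^{-2s}$. As $|f-\pi f|\le f^2$, clipping changes $\langle f_{\mathbf z},u_R\rangle$ by $O(R^{-2s})$, whereas $\langle f_n,u_R\rangle\ge cR^{-s}$. So $\|\pi f_{\mathbf z}-f_n\|^2\ge c(\log n)^{-2s}$ as well.

**Proof of Proposition 1.** Rescale so that $\psi(|x|)=k_0(x)$ for $|x|\le1$, and arrange (7). Let $U(t)=\int u_R(x)K(t,x)\,dx$. For $|t-y_0|<\frac12$ we may replace the kernel by $k_0$. Elsewhere on $\mathcal X$, Lemma 1 makes $U$ exponentially small. Thus $\|U\|\le CR^{-b}$.

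For $f=cR^{-s}u_R\in\mathcal F^s$ and any $g$,
$$cR^{-s}\le\langle f,u_R\rangle\le C\|f-L_Kg\|+CR^{-b}\|g\|.$$
Take $R=\lambda^{-1/(2b)}$ and square. ∎

**Proof of Proposition 2.** Rescale so that $h=1$. Choose $x_0$ and $y_0$ on the second coordinate axis, and take $\omega=e_1$. Write $x=(v,x')$ and $W=\chi A$. Three integrations by parts in $v$ give
$$\int\operatorname{sign}(v)\,W(v,x')\sin(Rv)\,dv\,dx'=\frac2R\int W(0,x')\,dx'+O(R^{-3/2})\ge\frac cR.$$
Apply (8) with $R=C_1\log n$. ∎

**Proof of Proposition 3.** Rescale so that $h=1$, and write $L=2J+v$ with an integer $J\ge0$ and $0<v<2$. Choose a smooth $\psi$ compactly supported in $(\max(0,v-1),\min(v,1))$ with $\int\psi=1$. Set
$$W(x)=\sum_{j=0}^J\big[(1+\partial)^j(1-\partial)^{J-j}\psi\big](x-2j),$$
which is supported in $(0,L)$. Integration by parts and telescoping give
$$\begin{aligned}\tfrac12(\varphi_1*W''')(t)&=(1+\partial)W(t-1)-(1-\partial)W(t+1)\\&=(1+\partial)^{J+1}\psi(t-2J-1)-(1-\partial)^{J+1}\psi(t+1).\end{aligned}$$
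Both terms vanish for $t\in[0,L]$. So $W'''$ is orthogonal to every $K(t,\cdot)$ with $t\in\mathcal X$, while $\int x^3W'''=-6(J+1)\ne0$. ∎

### C Proof of Theorem 2

The landmarks are independent and uniform on the cube. For a finite signed measure $\mu$, define
$$M=m^{1/d}(\log m)^3,\qquad\|\mu\|_*^2=\int(M+|\xi|)^{-2a}|\widehat\mu(\xi)|^2d\xi.$$
The next lemma says that a measure on random landmarks cannot concentrate its Fourier energy on the zeros of $\widehat k_h$.

**Lemma 4** *Fix $c_1>0$. With probability tending to one, for all $h\in[c_1m^{-1/d},1]$ and all $\mu$ supported on the landmarks,*
$$\|\mu\|_*\le Ch^a\|\Pi(k_h*\mu)\|_2,$$
*where $\Pi$ is the Fourier multiplier $(|\xi|/(M+|\xi|))^a$.*

*Proof.* Let $\beta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$, and zero beyond $2$. For $j\ge0$, put $M_j=2^jM$. Let $T_{j,h}$ be the multiplier $G(h|\xi|)\beta(|\xi|/M_j)$, and let $S_j$ be the $1/M_j$-neighbourhood of the landmarks. We first show that
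$$\epsilon_j:=\sup_h\|1_{S_j}T_{j,h}1_{S_j}\|\quad\text{satisfies}\quad\sup_j\epsilon_j\to0\text{ in probability.}\tag9$$

*Step 1: the convolution kernel.* The kernel $\kappa$ of $T_{j,h}$ satisfies
$$\|\kappa\|_\infty\le CM_j^d(hM_j)^{-1/2}.$$
Indeed, the remainder in (3) contributes at most $CM_j^d(hM_j)^{-1}$. For the cosine term, use polar coordinates. If $|x|\ge h$, the spherical mean of $e^{i\xi\cdot x}$ is $O((h|\xi|)^{-1/2})$, because $d\ge2$. If $|x|<h$, the radial frequencies $\pm2h+\theta\cdot x$ have modulus at least $h$, and one integration by parts gives $CM_j^d(hM_j)^{-1}$.

*Step 2: random restriction.* With probability tending to one, the landmarks can be included in a Poisson process of intensity $2m$ on the cube. This only enlarges $\epsilon_j$, so we work with that process.

Cover the cube by $N_j=\lceil M_j\rceil^d$ grid cells of side $1/M_j$, indexed by their corners $z$. The cells are occupied independently, each with probability at most $\theta_j=2mM_j^{-d}$. By adding cells we may assume equality. Let $Z$ be the diagonal occupancy matrix and $Q=[-1,2]^d/M_j$.

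A function $v$ supported in $S_j$ splits into pieces $v_z$ with disjoint supports in $z+Q$, where $z$ is occupied. The vectors $V(y)=(v_z(z+y))_z$ satisfy $\int_Q|V|^2=\|v\|_2^2$. With $A_y=(\kappa(z-z'+y))_{z,z'}$,
$$\langle T_{j,h}v,v\rangle=\iint_{Q\times Q}\langle ZA_{y-y'}ZV(y'),V(y)\rangle\,dy\,dy'.$$
Hence $\|1_{S_j}T_{j,h}1_{S_j}\|^2\le\iint_{Q\times Q}\|ZA_{y-y'}Z\|^2$.

By Poisson summation, the symbol of the Toeplitz matrix $A_y$ is bounded by $M_j^d$ times a sum of boundedly many absolute values of the multiplier. So $\|A_y\|\le CM_j^d$. Put $q_j=2\log N_j$. Inequality (5), Step 1 and Minkowski's inequality give
$$\big(\mathbb E\|1_{S_j}T_{j,h}1_{S_j}\|^{q_j}\big)^{1/q_j}\le C\big(q_j(hM_j)^{-1/2}+\sqrt{\theta_jq_j}\big).$$
The map $h\mapsto T_{j,h}$ is $CM_j$-Lipschitz. Maximizing over a grid of $N_j$ bandwidths therefore costs a factor $N_j^{1/q_j}=\sqrt e$ and an error $CM_j/N_j\le C/M_j$. Since $q_j\le C(j+\log m)$ and $hM_j\ge c_12^j(\log m)^3$, we obtain $\sum_j\mathbb E\epsilon_j=O((\log m)^{-1/2})$. This proves (9).

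*Step 3: summation.* Take $\psi\in C_c^\infty(B(0,1))$ with $\psi\ge0$ and $\int\psi=1$. Then $|\widehat\psi|\ge\frac12$ on the unit ball. The function $\mu*(M_j^d\psi(M_j\cdot))$ is supported in $S_j$, so
$$\Big|\int G(h|\xi|)\beta(|\xi|/M_j)|\widehat\psi(\xi/M_j)|^2|\widehat\mu|^2\Big|\le\epsilon_j\int|\widehat\psi(\xi/M_j)|^2|\widehat\mu|^2.$$
Multiply by $M_j^{-2a}$ and sum over $j$. The weight $\sum_jM_j^{-2a}|\widehat\psi(\xi/M_j)|^2$ is comparable to $(M+|\xi|)^{-2a}$, and so is the same sum with the factors $\beta(|\xi|/M_j)$ inserted. As $1+G\ge0$,
$$C\int(M+|\xi|)^{-2a}\big(1+G(h|\xi|)\big)|\widehat\mu|^2\ge\big(c-C\sup_j\epsilon_j\big)\|\mu\|_*^2.$$
The identity in (3), together with (9), completes the proof. ∎

Put $\mathcal X_0=[\frac14,\frac34]^d$. Fix a nonzero smooth $f_0$, supported in the interior of $\mathcal X_0$, with $\|f_0\|_{H^s}\le\frac12$.

**Lemma 5** *Fix $\gamma_0>0$. With probability tending to one, for all $h\le m^{-\gamma_0}$ and all $f\in\mathcal H_m$,*
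$$\|f-f_0\|_{L^2(\mathcal X_0)}\ge c\min\{1,(Mh)^{-a}\}.$$

*Proof.* If $h\le c_1m^{-1/d}$, then $f$ vanishes outside a set of measure $Cc_1^d$. For small $c_1$, the error is at least a constant.

Otherwise, write $f=k_h*\mu$ and $e=\|f-f_0\|_{L^2(\mathcal X_0)}$. We may assume $e\le\|f_0\|/2$. We work on the event of Lemma 4, with the landmarks pairwise at least $m^{-2}$ apart.

To localize Lemma 4 we need a commutator bound. For fixed $\chi\in C_c^\infty$ and any finite measure $\mu'$,
$$h^a\big\|\Pi\big[k_h*(\chi\mu')-\chi\cdot(k_h*\mu')\big]\big\|_2\le C_\chi h\|\mu'\|_*.\tag{10}$$
Up to a constant, the Fourier transform of the bracket is
$$\int\widehat\chi(\eta)\big(\widehat k_h(\xi)-\widehat k_h(\xi-\eta)\big)\widehat{\mu'}(\xi-\eta)\,d\eta.$$
By (3), the difference of symbols is at most $Ch|\eta|(1+|\eta|)^a(1+h|\xi|)^{-a}$. Also,
$$h^a\Pi(\xi)(1+h|\xi|)^{-a}\le(M+|\xi|)^{-a}\le(1+|\eta|)^a(M+|\xi-\eta|)^{-a}.$$
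Minkowski's inequality now gives (10).

Choose cutoffs $\chi_0,\dots,\chi_J$, with values in $[0,1]$ and supported in the interior of $\mathcal X_0$. Require $\chi_0=1$ near $\operatorname{supp}f_0$ and $\chi_{j+1}=1$ near $\operatorname{supp}\chi_j$. For small $h$,
$$\chi_j\cdot\big(k_h*(\chi_{j+1}\mu)\big)=\chi_jf=f_0+\chi_j(f-f_0).$$
Moreover, $\|\Pi f_0\|_2\le CM^{-a}$. Lemma 4 and (10) therefore imply
$$\|\chi_j\mu\|_*\le Ch^a(e+M^{-a})+Ch\|\chi_{j+1}\mu\|_*.$$
Lemma 2, applied inside $\mathcal X_0$, gives $\|\chi_J\mu\|_*\le m^{C_2}$, with $C_2$ independent of $J$. Since $h\le m^{-\gamma_0}$, a large fixed $J$ makes $h^Jm^{C_2}\le h^aM^{-a}$. Iterating yields $\|\chi_0\mu\|_*\le Ch^a(e+M^{-a})$.

Finally, by the Cauchy–Schwarz inequality in the Fourier variable,
$$\tfrac12\|f_0\|^2\le\langle f,f_0\rangle=\int(k_h*f_0)\chi_0\,d\mu\le CM^a\|\chi_0\mu\|_*\le C(Mh)^ae+Ch^a.$$
The last term tends to zero, which proves the lemma. ∎

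**Lemma 6** *For $f\in\mathcal F^s$ and small $h$, there is $g$ supported in $[h,1-h]^d$ with $\|g\|\le C$ and $\|f-k_h*k_h*g\|_2\le Ch^s$.*

*Proof.* Let $N=\lceil s\rceil$, let $T$ be convolution with $k_h*k_h$, and put $g_0=\sum_{l<N}(I-T)^lf$. Then $f-Tg_0=(I-T)^Nf$. This has norm at most $Ch^s$, because $|1-\widehat k_h^2|\le C\min(1,h|\xi|)$.

Let $g$ be the restriction of $g_0$ to $[h,1-h]^d$. The removed part has norm at most a constant times the norm of $f$ on the boundary layer of width $2Nh$. In the layer next to a face, $f$ equals, up to sign, its $N$-th finite difference with outward step $2Nh$. Its norm there is thus at most $Ch^s$. ∎

**Upper bound in Theorem 2.** Take $g$ from Lemma 6 and put $v=k_h*g$, which is supported in $\mathcal X$. Let $w$ be the residual of the projection of $k_h*v$ onto $\mathcal H_m$, extended by zero outside $\mathcal X$. Then $k_h*w$ vanishes at every landmark. By (3) and (4),
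$$\|w\|^2=\langle v,k_h*w\rangle\le C\|k_h*w\|\le C(\delta/h)^a\|w\|.$$
Hence $\operatorname{dist}(f,\mathcal H_m)\le C(h^s+(\delta/h)^a)$ for all $f\in\mathcal F^s$. Choose $h=\delta^{a/(s+a)}$.

**Lower bound in Theorem 2.** Put $\ell=m^{-a/(d(s+a))}$, so that $\ell^s=(m^{1/d}\ell)^{-a}=m^{-r/2}$. Let $R=C_1\log m$ with $C_1$ large, let $u=u_R(\cdot/\ell)$, and set
$$f_m=f_0+c(\ell/R)^s\,u/\|u\|\in\mathcal F^s.$$
The second term is supported near the corner $0$, away from $\mathcal X_0$. For every $h\ge\ell$, inequality (8) with $m$ centres gives distance at least $c(\ell/R)^s$. For every $h\le\ell$, Lemma 5 gives distance at least $cm^{-r/2}(\log m)^{-3a}$. ∎

### D Proof of Theorem 3

By exchangeability, take the landmarks to be $x_1,\dots,x_m$. Give $\mathbb R^m$ and $\mathbb R^n$ the normalized Euclidean norms $\|\cdot\|_m$ and $\|\cdot\|_n$. Define
$$\Phi v=\frac1m\sum_{j\le m}v_jk_h(\cdot-x_j)\in L^2(\mathcal X),$$
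and let $Sv\in\mathbb R^n$ be the values of $\Phi v$ at the inputs. Put
$$\Sigma=\Phi^*\Phi,\qquad\widehat\Sigma=S^*S,\qquad\eta=\lambda\Big/\Big(\int\varphi_h\Big)^2,\qquad\zeta=\sqrt{\frac{\log n}{nh^d}}.$$
Then $f_{\mathbf z}=\Phi(\widehat\Sigma+\eta)^{-1}S^*\mathbf y$.

If $h\le1$ and $mh^d\ge\log n$, then for any fixed $A$, with probability at least $1-n^{-A}$,
$$\|\Sigma\|\le C,\qquad\|\widehat\Sigma-\Sigma\|\le C\zeta,\qquad\|S^*\mathbf f_0-\Phi^*f_0\|_m\le C\zeta.\tag{11}$$
Here boldface denotes values at the inputs. To prove (11), condition on $x_i,x_j$. The product $k_h(\cdot-x_i)k_h(\cdot-x_j)$ is bounded by $Ch^{-2d}$ and supported on a set of measure $Ch^d$. Bernstein's inequality bounds its empirical deviation by $Ch^{-d}\zeta$, including the contribution of the conditioned points. By Chernoff's inequality, each row of $\Sigma$ and $\widehat\Sigma$ has at most $Cmh^d$ nonzero entries. Row sums give the first two bounds, and Bernstein's inequality gives the third coordinatewise. The same argument works conditionally on any one sample.

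Given the inputs, the risk is the squared bias plus the variance
$$\mathcal V=\frac1n\operatorname{tr}\big(\Sigma\,\widehat\Sigma(\widehat\Sigma+\eta)^{-2}\big).\tag{12}$$

**Upper bound.** Let $\varepsilon=n^{-\gamma/2}$, and choose $m=n$, $h=\varepsilon^{1/s}$ and $\eta=\varepsilon$. Then $nh^d=\varepsilon^{-2-d/(2a)}$, so $\zeta=o(\eta)$. On the event (11), we have $\Sigma+\eta/2\preceq\widehat\Sigma+\eta$. Therefore
$$n\mathcal V\le\operatorname{tr}\big(\Sigma(\Sigma+\eta/2)^{-1}\big)=\operatorname{tr}\big(\Phi\Phi^*(\Phi\Phi^*+\eta/2)^{-1}\big).$$
Consider the trigonometric polynomials of period $3$ and frequency at most $R$, a space of dimension $O(R^d)$. By (3), each $k_h(\cdot-x_j)$ has squared distance at most $Ch^{-2a}R^{d-2a}$ from this space. The trace is thus at most $CR^d+Ch^{-2a}R^{d-2a}/\eta$. Taking $R=h^{-1}\eta^{-1/(2a)}$ gives
$$\mathcal V\le Ch^{-d}\eta^{-d/(2a)}/n=C\varepsilon^2.$$

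For the bias, take $g$ from Lemma 6 for $f=f_\rho$, and put $u=k_h*g$. Since $m=n$, the matrix $S$ is symmetric. Write
$$\mathbf f=S\mathbf u+\mathbf r_1,\qquad\mathbf u=S\mathbf g+\mathbf r_2.$$
The variance formula for sample means, with $\|k_h\|_2^2\le Ch^{-d}$, gives
$$\mathbb E\|\mathbf r_1\|_n^2+\mathbb E\|\mathbf r_2\|_n^2+\mathbb E\|\Phi\mathbf u-f\|^2\le C\big(h^{2s}+(nh^d)^{-1}\big)\le C\varepsilon^2.$$
The diagonal entries of $S$ contribute only $O((nh^d)^{-2})$ here. The noiseless solution $v=(S^2+\eta)^{-1}S\mathbf f$ satisfies
$$v-\mathbf u=(S^2+\eta)^{-1}(S\mathbf r_1-\eta S\mathbf g-\eta\mathbf r_2).$$
As $\Sigma\preceq S^2+\eta$,
$$\|\Phi(v-\mathbf u)\|\le\|\mathbf r_1\|_n+\eta\|\mathbf g\|_n+\sqrt\eta\,\|\mathbf r_2\|_n.$$
So the expected squared bias on the event (11) is $O(\varepsilon^2)$. Off this event, use $\|f_{\mathbf z}\|\le n^C\|\mathbf y\|_n$ and the conditional probability bound with $A$ large. This proves the upper bound.

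**Lower bound.** Fix $h,\lambda,m$ with worst-case risk $\varepsilon^2\le n^{-\gamma}$. Below, $\lesssim$ hides constants and powers of $\log n$. We show that $\varepsilon^2\gtrsim n^{-\gamma}$.

*Step 1: bandwidth and landmarks.* Approximating $f_0$ requires $mh^d\ge c$, by the support argument in Lemma 5. In particular, $h\ge1/n$. Apply (8) with $\ell=\min(h,1)$, $R=C_1\log n$ and the target $c(\ell/R)^su/\|u\|$. This gives
$$h\lesssim\varepsilon^{1/s}.\tag{13}$$
Thus $h\le n^{-c}$ and $m\ge n^c$. Lemma 5 now gives $(Mh)^{-a}\le C\varepsilon$. Consequently,
$$(\delta/h)^{2a}\lesssim\varepsilon^2,\qquad mh^d\ge n^c,\qquad\zeta\le n^{-c}.\tag{14}$$
So (11) applies.

*Step 2: regularization.* For the target $f_0$, let $v$ be the noiseless solution and $b=f_0-\Phi v$. By Markov's inequality, (11) and $\|b\|\le2\varepsilon$ hold together with positive probability. On that event $\|v\|_m\ge c$. The normal equation reads
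$$\eta v=\Phi^*b+(S^*\mathbf f_0-\Phi^*f_0)+(\Sigma-\widehat\Sigma)v.$$
Taking norms gives
$$\eta\le C(\varepsilon+\zeta).\tag{15}$$

*Step 3: variance.* Let $\tau=(\varepsilon+\zeta)(\log n)^2$ and $\Lambda=\{l\in\mathbb Z^d:\widehat k_h(2\pi l)^2\ge\tau\}$. Both $h$ and $\tau$ tend to zero. Counting lattice points in the shells described after (3) gives
$$|\Lambda|\ge ch^{-d}\tau^{-d/(2a)}.$$

Let $V$ be the space of real trigonometric polynomials with frequencies in $2\pi\Lambda$. Periodic convolution with $k_h$ is a bijection $w\mapsto F_w$ of $V$, with $\|F_w\|^2\ge\tau\|w\|^2$. On $V$, the quadratic form $F\mapsto\|F\|^2_{L^2(\mathcal X\setminus[h,1-h]^d)}$ has trace at most $2dh|\Lambda|$. So it is at most $\|F\|^2/2$ on a subspace of dimension at least $|\Lambda|/2$.

Since $k_h*(w1_{\mathcal X})=F_w$ on $[h,1-h]^d$, the corresponding functions $w$ satisfy, by (4),
$$\tfrac\tau2\|w\|^2\le\|k_h*(w1_{\mathcal X})\|^2\le C(\delta/h)^{2a}\|w\|^2+C(\log m)\|\Phi^*w\|_m^2.$$
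The first term on the right is $o(\tau)\|w\|^2$ by (14). Hence, with probability tending to one, $\Sigma$ has at least $|\Lambda|/2$ eigenvalues exceeding $c(\varepsilon+\zeta)\log n$. By (11), the same holds for $\widehat\Sigma$.

For each such eigenpair $(\sigma,e)$ of $\widehat\Sigma$, (11) and (15) give $\langle\Sigma e,e\rangle_m\ge\sigma/2$ and $\sigma\ge\eta$. Each pair therefore contributes at least $1/(8n)$ to (12). Thus
$$\varepsilon^2\gtrsim\frac{(\varepsilon+\zeta)^{-d/(2a)}}{nh^d}\gtrsim\zeta^2(\varepsilon+\zeta)^{-d/(2a)}.$$
Since $\varepsilon+\zeta\le n^{-c}$, this forces $\zeta\le\varepsilon$. Substituting this and (13) into the first inequality gives
$$\varepsilon^{2+d/s+d/(2a)}\gtrsim1/n,$$
which is $\varepsilon^2\gtrsim n^{-\gamma}$. ∎

### E Proof of Theorem 4

For $w\in L^2(\mathcal X)$, extended by zero, let $F(t)=\int w(x)k(x-t)\,dx$. We claim that
$$\|F\|_{H^a}\le C\|w\|,\qquad\|w\|_{H^{-a}}\le C\|F\|_2.\tag{16}$$
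The first bound follows from the upper bound on $\widehat k$.

For the second, let $E$ be the thick set of Definition 2, and fix a nonzero $\psi\in C_c^\infty$. The functions $\xi\mapsto\widehat w(\xi)\widehat\psi(\xi-\eta)$ have inverse Fourier transforms supported in one fixed ball. Apply the Logvinenko–Sereda theorem to each, multiply by $(1+|\eta|)^{-2a}$, and integrate over $\eta$. Since $\int(1+|\eta|)^{-2a}|\widehat\psi(\xi-\eta)|^2d\eta$ is comparable to $(1+|\xi|)^{-2a}$, we get
$$\|w\|_{H^{-a}}^2\le C\int_E(1+|\xi|)^{-2a}|\widehat w|^2\le C\|F\|_2^2.$$

The function $F$ is supported within distance $h$ of $\mathcal X$. Cover this region by finitely many cubes that lie within distance $3h/2$ of $\mathcal X$. On these cubes, the displaced landmarks have density at least
$$\inf_{x\in\mathcal X}\rho_{\mathcal X}(B(x,h/2))\big/|B(0,2h)|,$$
which is positive by compactness. So (4) holds on all the cubes with probability at least $1-Cm^{-A}$. This is where displacement is needed: the landmarks now cover the whole support of $F$.

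Let $\|f\|_{H^s}\le1$ and $\tau=\delta^{2a-d}$. Let $\alpha$ minimize $\|f-f_\alpha\|^2+\tau|\alpha|^2$, with minimum value $\Delta$, and take $w=(f-f_\alpha)1_{\mathcal X}$. The normal equations give
$$F(t_j)=\tau\alpha_j,\qquad\Delta=\|w\|^2+\tau|\alpha|^2=\langle w,f\rangle.$$
By (4) and (16),
$$\|w\|_{H^{-a}}^2\le C\delta^{2a}\|w\|^2+C\delta^d\tau^2|\alpha|^2\le C\delta^{2a}\Delta.$$
Interpolation between $L^2$ and $H^{-a}$ yields
$$\Delta\le C\|w\|_{H^{-s}}\le C\|w\|^{1-s/a}\|w\|_{H^{-a}}^{s/a}\le C\delta^s\sqrt\Delta.$$
Hence $\Delta\le C\delta^{2s}$ simultaneously for all such $f$. This proves the first claim.

For the second, condition on the landmarks, which are independent of the $n-m\ge n/2$ fitting samples. We have $\lambda m\le m^{1-2a/d}\le C\tau$. For every $\alpha$,
$$\mathcal E_{\mathbf z}(\pi f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_\alpha)+\lambda m|\alpha|^2.$$
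Apply (6) with $V=\mathcal H_m$, and insert the minimizer above for $f=f_\rho$. The conditional expected excess risk is at most $C\delta^{2s}+Cm\log n/n$. On the event where (4) fails, the excess risk is at most $4$, and this event has probability at most $Cm^{-A}$. Taking $A\ge2s/d$ completes the proof. ∎
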